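# Harmless Interpolation of Outliers in Robust Matrix Completion through Rank-One Updates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A robust loss is meant to keep gross errors out of a fit. We show that a rank-one updating algorithm with the Welsch loss does the opposite: run long enough, it fits every outlier exactly. Yet this does almost no harm. Outliers of well-separated magnitudes are absorbed one at a time, by atoms that are nearly single entries, and the imputed values barely move. We determine which losses behave in this way, and we prove a recovery guarantee that needs no stopping rule.

The algorithm is RoMu1 of Yang, Feng and Suykens [13]. It repeatedly subtracts a multiple of the leading singular pair of the gradient. The analysis in [13] shows that the cost does not increase. Nothing in the iteration bounds the rank, and the Welsch weights never vanish. It is therefore natural to ask: *if the algorithm is never stopped, what becomes of the outliers, and what do they do to the missing entries?*

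Existing guarantees for robust recovery keep the outliers out of the estimated matrix. They use a convex penalty or thresholding [3, 4], an extra variable for the corruptions [14], or subgradient methods for the absolute loss [6, 8]. For orthogonal rank-one pursuit with least squares, [11] proves linear convergence on the observed entries.

The theory of benign overfitting [2, 9] does treat interpolating estimators, but its bounds grow with the noise level. The closest result we know is [5]. It bounds the squared error of the minimum nuclear norm interpolant of Gaussian measurements by a multiple of the mean squared corruption, which may be adversarial. Growth with the corruption also occurs in completion. Given

$$B=M\begin{pmatrix}3&2\\1&?\end{pmatrix},$$

the minimum nuclear norm interpolant imputes $2M/3$. Our results show that RoMu1 fits the same three entries and, for large $M$, imputes a value of size at most $\sigma e^{-cM^2/\sigma^2}$.

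We prove four things.

- RoMu1 converges to an interpolant, for all data (Theorem 4.1).
- For any sampling pattern and any number of outliers, fitting the outliers moves the other entries by an amount exponentially small in the gaps between their squared magnitudes (Theorem 4.2). Their influence on the imputed values thus *vanishes* as they grow (Corollary 4.1).
- The disturbance along the run is sublinear in the outlier size if and only if the influence function decays rapidly (Theorem 4.3). A bounded loss is not enough.
- In a random low-rank model, all entries other than the outliers are accurate to any prescribed power of $1/n$ after $O(\log n)$ steps, and they remain so forever (Theorem 5.1).

The idea that interpolation can be harmless when it is local is due to, among others, Wyner et al. [12]. Here the locality is produced by the tail of the loss, although the algorithm is designed to spread information across entries. Our proofs also borrow the Łojasiewicz length argument [1] and the diagram basis of Jones and Pesenti [7].

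Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 contains the deterministic results and Section 5 the random model. Section 6 concludes.

## 2 Problem Formulation

A matrix $B\in\mathbb R^{m\times n}$, $n\le m$, is observed on a set $\Omega=I\cup O$, the disjoint union of inliers and outliers. The algorithm does not know this partition. For a set $J$ of positions, $X_J$ agrees with $X$ on $J$ and is zero elsewhere, and $\|X\|_J=\|X_J\|_F$. The complement $O^c$ consists of the inliers and all missing positions. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry.

For a loss $\ell$ with $\ell(0)=0$ and influence function $\psi=\ell'$, put

$$F_J(L)=\sum_{e\in J}\ell(L_e-B_e),\qquad F=F_\Omega .$$

We call $\ell$ *admissible* if

- $\psi$ is odd and 1-Lipschitz, and $\psi(t)\ge t/2$ on $[0,1/2]$;
- on $(0,\infty)$, $\psi$ is positive, and is either nondecreasing, or nondecreasing and then nonincreasing.

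The least-squares and Huber losses are admissible. So are the Cauchy loss, with $\psi(t)=t/(1+t^2)$, and the bounded Geman–McClure loss, with $\psi(t)=t/(1+t^2)^2$.

The Welsch loss has $\psi_\sigma(t)=te^{-t^2/\sigma^2}$ and is admissible for $\sigma=1$. Other values of $\sigma$ reduce to this one by dividing the data and the iterates by $\sigma$.

## 3 The Computational Algorithm

**Algorithm 3.1 (RoMu1 [13]).** Start from $L^{(0)}=0$. Given $L=L^{(k)}$, let $R=(L-B)_\Omega$, $G=\nabla F(L)=\psi(R)$ and $s=\|G\|_2$. Choose unit vectors with $u^\top Gv=s$, and set

$$W=uv^\top,\qquad \alpha=s/\|W\|_\Omega^2,\qquad L^{(k+1)}=L-\alpha W.$$

If $G=0$, set $\alpha=0$.

All results hold for every choice of the leading pair. A superscript $+$ marks a quantity after one step. An *oracle run* is the same iteration with $G=\nabla F_I(L)$, so it never reads the values of the outliers.

**PROPOSITION 3.1** Let $\ell$ be admissible and $J\subset\Omega$. Then $s\le\alpha\le ns$, and

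$$F_J^+\le F_J-\alpha\langle G_J,W\rangle+\tfrac12\alpha^2\|W\|_J^2. \tag{3.1}$$

In particular $F^+\le F-\alpha s/2$. If $\|R_J\|_\infty\le1/2$, which holds whenever $F_J\le1/16$, then

$$F_J\le2ns^2. \tag{3.2}$$

Finally, if $c>0$ and two numbers satisfy $0\le h^+\le h-c\alpha s$ and $h\le2ns^2$, then

$$\alpha\le\frac{2\sqrt{2n}}{c}\left(\sqrt h-\sqrt{h^+}\right). \tag{3.3}$$

The same holds for oracle runs, with $J\subset I$ and $F_I$ in place of $F$.

**PROOF 3.1** If $G\ne0$, then $s\le\|G\|_F\|W\|_\Omega\le\sqrt n\,s\|W\|_\Omega$, so $1/n\le\|W\|_\Omega^2\le1$. Inequality (3.1) is the Lipschitz majorization used in [13]. We have $\ell(t)>1/16$ for $|t|>1/2$, and $\ell(t)\le t^2/2\le2\psi(t)^2$ for $|t|\le1/2$. This gives (3.2). For (3.3), use $c\alpha s\le h-h^+\le2\sqrt h(\sqrt h-\sqrt{h^+})$. ∎

## 4 Convergence Analysis

We first show that no observation is rejected forever.

**THEOREM 4.1** *[Interpolation] Let $\ell$ be bounded and admissible. For all $B$ and $\Omega$, the iterates converge to a matrix $L^{(\infty)}$ that equals $B$ on $\Omega$. Every oracle run converges to a matrix that equals $B$ on $I$.*

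**PROOF 4.1** The values $F(L^{(k)})$ decrease to some $F_\infty$, and $F^+\le F-s^2/2$ gives $s_k\to0$. Let $J_k$ be the set of observed positions with $|R_e^{(k)}|\le1/2$, and let $j_k=|\Omega\setminus J_k|$. By (3.2), $F_{J_k}\to0$. Since $\psi$ is continuous and positive on $(0,\infty)$, the residuals outside $J_k$ tend to infinity uniformly in absolute value.

Hence $j_k\sup\ell\to F_\infty$. As $j_k$ is an integer, $j_k\sup\ell=F_\infty$ for large $k$. For these $k$,

$$0\le h_k:=F(L^{(k)})-F_\infty\le F_{J_k}(L^{(k)})\le2ns_k^2 .$$

By (3.3), $\sum\alpha_k<\infty$. The iterates therefore converge, and the gradient vanishes at the limit. Since $\psi$ vanishes only at zero, the limit interpolates. The proof for oracle runs is the same. ∎

The main result says that once the inliers are nearly fitted, the rest of the run changes little except the outlier entries.

**THEOREM 4.2** *[Outliers are fitted harmlessly] There is an absolute constant $C_0$ with the following property. Use the Welsch loss. Suppose that at iteration $k_0$ we have $\|R\|_I\le\varepsilon$, and the absolute residuals on $O\neq\emptyset$ are $t_1<\dots<t_N$. With $t_0=0$, put*

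$$\Delta=\min_{1\le a\le N}(t_a-t_{a-1}),\qquad\Gamma=\min_{1\le a\le N}\frac{t_a^2-t_{a-1}^2}{\sigma^2}.$$

*If $\Gamma\ge C_0\log(2n+t_N/\sigma)$ and $32\sqrt n\,\varepsilon\le\min(\sigma,\Delta)$, then*

$$\sum_{k\ge k_0}\|L^{(k+1)}-L^{(k)}\|_{O^c}\le8\sqrt n\,\varepsilon+\sigma e^{-\Gamma/20}. \tag{4.1}$$

Nothing is assumed about $\Omega$, or about the positions, signs or proportion of the outliers. The proof needs two lemmas. The first shows that the part of an atom lying off a chosen entry is paid for by the loss on the other entries. It needs no spectral gap, but it uses the particular stepsize of RoMu1.

**LEMMA 4.1** Let $\ell$ be admissible, and partition $\Omega=J\cup\{e\}\cup S$. Let $z=(1-W_e^2)^{1/2}$ be the norm of $W$ off the position $e$. Then

$$F_J^+\le F_J-\tfrac18\alpha sz^4+\alpha z\|G\|_S, \tag{4.2}$$

$$|R_e^+|\le|R_e|-\alpha+5\alpha z^2. \tag{4.3}$$

**PROOF 4.2** Put $x=|W_e|$. Since $|G_e|\le s$ and $\langle G,W\rangle=s$,

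$$\langle G_J,W\rangle\ge s(1-x)-z\|G\|_S .$$

Also $\alpha\|W\|_J^2\le s-\alpha x^2\le s(1-x^2)$. Substituting in (3.1) gives

$$F_J^+-F_J\le-\tfrac12\alpha s(1-x)^2+\alpha z\|G\|_S,$$

and (4.2) follows from $1-x\ge z^2/2$.

Next, $G-sW=(\mathrm{Id}-uu^\top)G(\mathrm{Id}-vv^\top)$. For $e=(i,j)$ this yields

$$|G_e-sW_e|\le s\sqrt{(1-u_i^2)(1-v_j^2)}\le s(1-x)\le\alpha z^2 .$$

Moreover, $\alpha-s=\alpha(1-\|W\|_\Omega^2)\le\alpha z^2$. Thus $|G_e-\alpha W_e|\le2\alpha z^2$, and so $|G_e|\ge\alpha-3\alpha z^2$. Since $0\le\psi(t)\le t$ for $t\ge0$, we have $|R_e-G_e|=|R_e|-|G_e|$. These facts give (4.3). ∎

**LEMMA 4.2** Let $\ell$ be admissible. At iteration $k_1$, let the outliers $e_1,\dots,e_N$ have absolute residuals $t_1<\dots<t_N$. Let $0<\eta<t_1$, with $\psi$ nonincreasing on $[t_1-\eta,\infty)$. Put

$$w_a=\psi(t_a+5\eta),\qquad\rho=\sqrt N\max_{a<N}\frac{\psi(t_{a+1}-\eta)}{w_a},\qquad\phi=F_I(L^{(k_1)})+Nw_1^2+\rho w_1\eta,$$

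where $\rho=0$ if $N=1$. Suppose that

$$\phi\le\frac1{16},\qquad40\sqrt n\left(\frac{N\sqrt\phi}{\eta}+\rho\right)\left(\frac{7Nt_N}{\eta}\right)^3<1. \tag{4.4}$$

Then $\sum_{k\ge k_1}\|L^{(k+1)}-L^{(k)}\|_{O^c}\le2\eta$.

**PROOF 4.3** Divide the run from $k_1$ into consecutive phases $a=1,\dots,N$. Phase $a$ ends as soon as $|R_{e_a}|\le w_a$. During phase $a$ we apply Lemma 4.1 with

$$J=I\cup\{e_1,\dots,e_{a-1}\},\qquad e=e_a,\qquad S=\{e_{a+1},\dots,e_N\}.$$

Let $D_K=\sum_{k_1\le k<K}\alpha_kz_k$ be the total movement off the current outlier. We claim that $D_K<\eta$ up to the end of phase $N$. Otherwise, let $K$ be the first index with $D_K\ge\eta$. Three bounds hold at each step $k<K$ of phase $a$.

1. Each later outlier has moved by less than $\eta$. Hence $\|G\|_S\le\rho w_a$.
2. By (4.3), $w_a<|R_{e_a}|\le t_a+5\eta$. Since $w_a\le w_1\le1/4$, unimodality gives $s\ge|G_{e_a}|\ge\min(\psi(w_a),w_a)\ge w_a/2$.
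3. By (4.2), a step raises $F_J$ by at most $\rho w_1\alpha z$. A change of phase raises it by at most $w_1^2/2$. Hence $F_J\le\phi$.

Consider $\Psi=(F_J+w_a^2)^{1/2}$. By (3.2) and the last two bounds, $w_a\le\Psi\le\sqrt{6n}\,s$. Concavity of the square root and (4.2) give

$$\Psi^+-\Psi\le\frac{F_J^+-F_J}{2\Psi}\le-\frac{\alpha z^4}{40\sqrt n}+\rho\,\alpha z .$$

In each phase, $\Psi$ starts at most at $w_a+\sqrt\phi$ and never falls below $w_a$. Summing over $k_1\le k<K$ and using $D_K\ge\eta$, we get

$$\sum\alpha_kz_k^4\le40\sqrt n\left(N\sqrt\phi+\rho D_K\right)\le40\sqrt n\left(\frac{N\sqrt\phi}\eta+\rho\right)D_K .$$

Each of these phases starts with $|R_{e_a}|\le t_a+\eta\le2t_N$. Summing (4.3) therefore gives

$$\sum\alpha_k\le2Nt_N+5D_K\le\frac{7Nt_N}{\eta}D_K .$$

By Hölder's inequality and (4.4),

$$D_K^4\le\Big(\sum\alpha_kz_k^4\Big)\Big(\sum\alpha_k\Big)^3<D_K^4 .$$

This contradiction proves the claim.

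The three bounds thus hold throughout, and $\sum\alpha_k\le2Nt_N+5\eta$ over all phases. Each phase is finite, because its steps satisfy $\alpha\ge w_a/2$. After phase $N$ we have $F\le\phi$. By (3.2), (3.3) and (4.4), the remaining steps have total length at most $4\sqrt{2n\phi}\le\eta$. ∎

**PROOF 4.4 [Proof of Theorem 4.2]** Take $\sigma=1$. Initially $F_I\le\varepsilon^2/2\le1/16$. As long as $s\ge4\|G\|_O$, inequality (3.1) gives $F_I^+\le F_I-\alpha s/4$. By (3.2) and (3.3), these steps have total length at most $8\sqrt n\,\varepsilon\le\Delta/4$.

During them the outlier residuals stay in a compact set away from zero, so $\alpha\ge4\|G\|_O$ is bounded below. Hence there is a first $k_1\ge k_0$ with $s<4\|G\|_O$. At that time $F_I\le32n\|G\|_O^2$.

The new magnitudes $t_a'$ differ from $t_a$ by at most $\Delta/4$. With $t_0'=0$, it follows that

$$t_a'^2-t_{a-1}'^2\ge\gamma:=\Gamma/4,\qquad t_N'\le2t_N .$$

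We apply Lemma 4.2 with $\eta=\frac12e^{-\gamma/5}$. Put $\nu=2n+t_N$, and let $C$ denote absolute constants. For large $C_0$ we have $t_1'\ge10$, $\eta t_N'\le1$ and $N\le t_N^2\le\nu^2$. For $|t-t_a'|\le5\eta$, the value $\psi(t)$ is then within a constant factor of $t_a'e^{-t_a'^2}$. Consequently,

$$w_1\le C\nu e^{-\gamma},\qquad\rho\le C\nu^2e^{-\gamma},\qquad\phi\le C\nu^5e^{-2\gamma}.$$

The second expression in (4.4) is at most $C\nu^{14}e^{-\gamma/5}$. Both conditions therefore hold for large $C_0$. Since $2\eta=e^{-\Gamma/20}$, we obtain (4.1). ∎

We now let the outliers grow. A *separated family* is a family of data $B=B^0+M\Xi$, $M\to\infty$. Here $\Omega$, $B^0$ and $\Xi$ are fixed, $\Xi$ has support $O\neq\emptyset$, and its entries on $O$ have distinct absolute values. The matrix $B^0$ is arbitrary and may contain dense noise.

**COROLLARY 4.1** *[Vanishing influence] Use the Welsch loss with any fixed $\sigma$ on a separated family. As $M\to\infty$, the distance in $\|\cdot\|_{O^c}$ from $L^{(\infty)}$ to the set of limits of oracle runs tends to zero.*

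**PROOF 4.5** Take any sequence of runs with $M\to\infty$. Since $\psi$ is bounded, the steps are uniformly bounded. Pass to a subsequence along which $L^{(k)}$ and $W^{(k)}$ converge for every $k$. For fixed $k$ we have $G_O\to0$, and the denominators are at least $1/n$. The limiting sequence is therefore an oracle run. By Theorem 4.1, it converges to a matrix $\bar L$ that interpolates on $I$.

Given a small $\varepsilon>0$, there is thus a fixed $k_0$ with $\|L^{(k_0)}-\bar L\|_F\le\varepsilon$ for all large $M$ in the subsequence. At iteration $k_0$, both $\Delta$ and $t_N$ are of order $M$, and $\Gamma$ is of order $M^2$. Theorem 4.2 gives

$$\limsup\|L^{(\infty)}-\bar L\|_{O^c}\le(1+8\sqrt n)\varepsilon .$$

Let $\varepsilon\to0$. ∎

The next theorem identifies the property of the loss that keeps the fitting local.

**THEOREM 4.3** *[Characterization of the losses] For an admissible loss, the following are equivalent.*

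*(a) For every $\lambda>1$, $\psi(\lambda t)/\psi(t)\to0$ as $t\to\infty$.*

*(b) For every separated family and every choice of runs, $\sup_k\|L^{(k)}\|_{\Omega^c}=o(M)$.*

**PROOF 4.6** Assume (a). Then $\psi$ is eventually nonincreasing and decays faster than every power, so $\ell$ is bounded. Take any sequence of runs with $M\to\infty$. The first paragraph of Proof 4.5 gives a subsequence and a fixed $k_1$ at which the iterates are bounded and $F_I\le1/32$.

Let $\eta=\theta M$, where $\theta>0$ is less than a tenth of the smallest gap among $0$ and the numbers $|\Xi_e|$, $e\in O$. In Lemma 4.2 we then have $\rho\to0$ and $w_1\eta\to0$, while $t_N/\eta$ stays bounded. So (4.4) holds for large $M$, and

$$\sup_k\|L^{(k)}\|_{\Omega^c}\le O(1)+2\theta M .$$

As $\theta$ is arbitrarily small, (b) follows.

Now suppose (a) fails. Then there are $\lambda>1$, $c>0$ and a sequence $M\to\infty$ with

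$$\min_{[M,\lambda M]}\psi\ge c\max_{[M,\lambda M]}\psi .$$

For eventually nonincreasing $\psi$, this is the negation of (a). For nondecreasing $\psi$, the bound $\psi(t)\le t$ forces $\psi(2M)\le4\psi(M)$ along a sequence. Put $h=(\lambda-1)/4$ and

$$B=M\begin{pmatrix}1+h&1+2h\\1+3h&?\end{pmatrix}.$$

Until the total step length exceeds $hM$, the three residuals lie in $[-\lambda M,-M]$. Hence

$$-G=\begin{pmatrix}g_1&g_2\\g_3&0\end{pmatrix},\qquad g_i\ge cs/2 .$$

By the Perron–Frobenius theorem, $-W=xy^\top$ with positive unit vectors $x,y$. From $sx_1=g_1y_1+g_2y_2$ we get $x_1\ge c/2$, and likewise $y_1\ge c/2$. Then $sx_2=g_3y_1$ and $sy_2=g_2x_1$ give $x_2y_2\ge c^4/16$.

Each step thus raises $L_{22}$ by at least $c^4\alpha/16$. For fixed $M$ these steps are bounded below, so their total length does exceed $hM$. At that moment $L_{22}\ge c^4hM/16$, and (b) fails. ∎

**REMARK 4.1** Property (b) fails for the least-squares, Huber, Cauchy and Geman–McClure losses. This negative statement concerns the trajectory. We do not determine the limits for these losses.

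**REMARK 4.2** Some separation is necessary. If the six off-diagonal entries of a $3\times3$ matrix are observed and equal $M$, all iterates are constant matrices, so the Welsch limit imputes $M$.

The exponent in (4.1) is also optimal up to a constant factor. Take the $2\times2$ pattern above with $\sigma=1$ and entries $\sqrt\Gamma,\sqrt{2\Gamma},\sqrt{3\Gamma}$, where $\Gamma\geq1$. The calculation in Proof 4.6, with $c=e^{-2\Gamma}$, shows that the first step moves the missing entry by at least $e^{-9\Gamma}/16$.

## 5 Recovery on Synthetic Data

It remains to show that the algorithm reaches the situation of Theorem 4.2 with correct imputed values. We use a model with the ingredients of the experiments in [13]: a random low-rank matrix and constant proportions of missing entries and outliers.

Fix $r\geq1$, $0<p<q<1$ and $0<\beta\le1/2$, and let $m=n\to\infty$. The following objects are independent.

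- $L^*=XY^\top$, where $X$ and $Y$ are independent and each has i.i.d. rows from a fixed law on $\mathbb R^r$ with all moments finite.
- Each position is independently an inlier, an outlier or missing, with probabilities $p$, $q-p$ and $1-q$.
- The variables $\xi_e$ are i.i.d. with a fixed bounded density on $[-1,1]$.

We observe $B_e=L_e^*$ on $I$ and $B_e=L_e^*+M\xi_e$ on $O$. The outliers may be a large majority of the observations, and the corruptions may all have the same sign.

**THEOREM 5.1** *[Recovery without a stopping rule] Use the Welsch loss with $n^\beta\le\sigma\le n$, and let $M\ge n^{2+\beta}\sigma$. For every $A>0$ there is a constant $K$ such that, with probability tending to one, every run satisfies*

$$\|L^{(k)}-L^*\|_{O^c}\le n^{-A}\qquad\text{for all }K\log n\le k\le\infty .$$

*In particular, $L^{(\infty)}$ reproduces every outlier exactly and is within $n^{-A}$ of $L^*$ on the missing entries.*

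To prove this, we show that the early iterates stay close to subspaces of bounded dimension in which every vector is flat. Let $\circ$ be the entrywise product, $\mathbf 1_J$ the indicator matrix of $J$, and $\mathbf 1$ the all-ones matrix.

**LEMMA 5.1** There are increasing sequences of random subspaces $\mathcal U_d,\mathcal V_d\subset\mathbb R^n$, with dimensions bounded independently of $n$, that have the following properties.

(i) The columns of $X$ lie in $\mathcal U_1$. Also $\mathcal U_d\circ\mathcal U_{d'}\subset\mathcal U_{d+d'}$ and $\mathbf 1_I\mathcal V_d\subset\mathcal U_{d+1}$. The same holds with rows and columns exchanged.

(ii) For fixed $d$ and $\kappa>0$, with probability tending to one, every $x\in\mathcal U_d\cup\mathcal V_d$ satisfies $\|x\|_\infty\le n^{\kappa-1/2}\|x\|_2$.

**PROOF 5.1** We adapt the diagram basis of [7]. Let $\chi=(\mathbf 1_I-p\mathbf 1)/\sqrt{p(1-p)}$. For each of the two row laws, choose orthonormal polynomials by applying Gram–Schmidt to the monomials in order of degree, discarding dependent ones.

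A *diagram* $g$ is a finite simple bipartite graph with row and column vertices and a distinguished row vertex, the root. Each vertex is labelled by one of the polynomials for its side. An embedding maps row and column vertices injectively to row and column indices. Its *monomial* is the product of the $\chi_{ij}$ over the edges and of the labels evaluated at the corresponding rows of $X$ or $Y$.

Let $f_g(i)$ be the sum of the monomials over embeddings with root $i$. Let $\mathcal U_d$ be the span of the $f_g$ with at most $d$ vertices and total label degree at most $d$. Define $\mathcal V_d$ in the same way with a column root.

To expand $f_g\circ f_{g'}$, group the pairs of embeddings by their overlap. Products of labels expand into labels of no larger total degree, and $\chi_{ij}^2$ is affine in $\chi_{ij}$. Multiplication by $\mathbf 1_I$ is expanded likewise and adds at most one vertex. This proves (i).

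Suppose $g$ is disconnected, with root component $g_0$. Multiply $f_{g_0}$ by the sum of the monomials over all embeddings of $g\setminus g_0$, which is a scalar. The result is $f_g$ plus overlap terms with fewer vertices. By induction, connected diagrams span $\mathcal U_d$.

For a connected $g$ with $v_g$ non-root vertices, put $\hat f_g=n^{-v_g/2}f_g$. A product of monomials has mean zero if some edge occurs in only one factor. In a nonzero term of $\mathbb E\hat f_g(i)^{2h}$, every non-root index is therefore used at least twice. There are $O(n^{hv_g})$ such terms, so all moments are bounded. Markov's inequality and a union bound give

$$\|\hat f_g\|_\infty\le n^{\kappa/2} \tag{5.1}$$

with probability tending to one.

By orthonormality, $\mathbb E\hat f_g(i)\hat f_{g'}(i)$ is zero for nonisomorphic connected diagrams, and tends to $|\mathrm{Aut}(g)|\ge1$ for $g=g'$. We claim that

$$\mathrm{Cov}\big(\hat f_g(1)\hat f_{g'}(1),\ \hat f_g(2)\hat f_{g'}(2)\big)=O(1/n).$$

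The covariance is $n^{-v_g-v_{g'}}$ times a sum of bounded terms, indexed by four embeddings. In a nonzero term, each index other than rows 1 and 2 is used at least twice. So there are at most $v_g+v_{g'}$ such indices, and terms with fewer contribute $O(1/n)$.

In a term with exactly that many, each is used exactly twice, and no non-root vertex maps to row 1 or 2. If the embeddings rooted at 1 are disjoint from those rooted at 2, the term vanishes by independence. Otherwise, an embedding rooted at 1 shares an index with an embedding rooted at 2. Follow a path in the first from that index to row 1, which the second does not use. Some edge of the path joins a shared index to an unshared one. That edge occurs in only one of the four monomials, so the term vanishes. This proves the claim.

By Chebyshev's inequality, the Gram matrix of the finitely many vectors $n^{-1/2}\hat f_g$ converges in probability to a diagonal matrix with diagonal entries at least 1. A unit vector of $\mathcal U_d$ thus has bounded coefficients in this basis. Now (5.1) gives (ii). The proof for $\mathcal V_d$ is the same. ∎

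Put $\delta=n^{-\beta/4}$. Define $d_0=1$ and $d_t=4l_td_{t-1}$, where $l_t=\lceil2/\beta\rceil+t$. Write $\mathcal U^t=\mathcal U_{d_t}$ and $\mathcal V^t=\mathcal V_{d_t}$. Let $\mathcal M^t$ be the span of the matrices $xy^\top$ with $x\in\mathcal U^t$ and $y\in\mathcal V^t$.

Fix an integer $T$, to be chosen below. For a suitable constant $C$, the following hold with probability tending to one.

- Lemma 5.1(ii) holds with $d=d_T$ and $\kappa=\beta/10$.
- $\|L^*\|_F\le Cn$, by the law of large numbers.
- $\|\mathbf 1_I-p\mathbf 1\|_2$ and $\|\mathbf 1_\Omega-q\mathbf 1\|_2$ are at most $C\sqrt n$. This is the standard norm bound for matrices with independent, centered, bounded entries [10, Theorem 4.4.5].
- The numbers $0$ and $\xi_e^2$, $e\in O$, are pairwise at least $h=n^{-4-\beta}$ apart. A union bound gives failure probability $O(n^2\sqrt h+n^4h\log(1/h))=o(1)$.

We work on this event and take $n$ large. Distances between matrices are in the Frobenius norm.

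**LEMMA 5.2** Let $E=L-L^*$ and $\mu\ge n^2$. Suppose that $\|E\|_F\le Cn$, that $\mathrm{dist}(E,\mathcal M^t)\le\mu\delta^t$ for $0\le t\le T$, and that $\mu\delta^T\le\delta^2\min(1,\|E\|_F)$. Then one step gives

(a) $\mathrm{dist}(E^+,\mathcal M^t)\le(33/p)\mu\delta^t$ for $0\le t\le T$;

(b) $\|E^+\|_F^2\le\|E\|_F^2-\frac p2\|E\|_2^2$;

(c) $\|PE^+\|_F\le\|PE\|_F+2\delta\|E\|_F$ for every orthogonal projector $P$.

**PROOF 5.2** Put $Z=\mathbf 1_I/p-\mathbf 1$ and

$$\mathcal N(H)=p^{-1}\mathbf 1_I\circ\psi_\sigma(H)-H=Z\circ H+p^{-1}\mathbf 1_I\circ(\psi_\sigma(H)-H).$$

This map is $(2/p)$-Lipschitz in the Frobenius norm. We first prove two sharper estimates on $\mathcal M^T$.

Let $H,H'\in\mathcal M^T$ have Frobenius norm at most $Cn$. Matrices in $\mathcal M^T$ have bounded rank and flat singular vectors. Hence the entries of $H$ and $H'$ are $O(n^{\beta/5})$, and so at most $\sigma n^{-\beta/2}$ in absolute value. Apply $\|Z\circ xy^\top\|_2\le\|Z\|_2\|x\|_\infty\|y\|_\infty$ to the singular pairs of $H-H'$, and use $|\psi_\sigma'(x)-1|\le3x^2/\sigma^2$. This gives

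$$\|\mathcal N(H)-\mathcal N(H')\|_2\le O\big(n^{\beta/5-1/2}+n^{-\beta}\big)\|H-H'\|_F\le\delta^2\|H-H'\|_F. \tag{5.2}$$

Suppose in addition that $H\in\mathcal M^{t-1}$, where $1\le t\le T$, and let $y\in\mathcal V^{t-1}$ with $\|y\|_2\le1$. Replace $\psi_\sigma$ by its Taylor polynomial of degree $2l_t-1$. This changes $\mathcal N(H)$ by at most $Cp^{-1}n^{1-\beta l_t}\le\delta^t$. The resulting matrix maps $y$ into $\mathcal U^t$, by Lemma 5.1(i) and the identity $(\mathbf 1_I\circ xx'^\top)y=x\circ\big(\mathbf 1_I(x'\circ y)\big)$. Therefore

$$\mathrm{dist}(\mathcal N(H)y,\mathcal U^t)\le\delta^t, \tag{5.3}$$

and the transposed statement also holds.

Let $H_t$ be the orthogonal projection of $E$ onto $\mathcal M^t$. Since $\|E\|_\infty\le\|H_T\|_\infty+1\le\sigma$, every outlier has absolute residual at least $\sigma n^{\beta/2}/2$. Hence $\|G\|_O\le p\delta^T$. Write

$$G/p=E+Q,\qquad Q=\mathcal N(E)+G_O/p,\qquad\bar s=s/p .$$

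By (5.2),

$$\|Q\|_2\le\delta^2\|E\|_F+(2/p)\mu\delta^T+\delta^T\le\delta\|E\|_F .$$

Since $H_T$ has bounded rank, $\|E\|_F=O(\|E\|_2)$. Thus both $\bar s$ and $\langle E,W\rangle$ equal $(1+o(1))\|E\|_2$.

Let $b_t=\bar s\max\{\mathrm{dist}(u,\mathcal U^t),\mathrm{dist}(v,\mathcal V^t)\}$, so that $b_0\le\mu$. In the equation $\bar su=Ev+Qv$, split

$$\mathcal N(E)=[\mathcal N(E)-\mathcal N(H_t)]+[\mathcal N(H_t)-\mathcal N(H_{t-1})]+\mathcal N(H_{t-1}).$$

In the last term, split $v$ into its projection onto $\mathcal V^{t-1}$ and the remainder. Treat the transposed equation in the same way. Then (5.2) and (5.3) give

$$b_t\le\Big(1+\frac2p\Big)\mu\delta^t+\mu\delta^{t+1}+2\delta^t+\frac{\delta^2\|E\|_F}{\bar s}\,b_{t-1}\le\frac4p\mu\delta^t+\frac\delta2b_{t-1}.$$

By induction, $b_t\le(8/p)\mu\delta^t$.

In particular, $u$ and $v$ are within $o(1)$ of unit vectors $x\in\mathcal U^T$ and $y\in\mathcal V^T$. By flatness,

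$$\|xy^\top\|_\Omega^2-q=(x\circ x)^\top(\mathbf 1_\Omega-q\mathbf 1)(y\circ y)=o(1).$$

Hence $\alpha=\theta\bar s$ with $\theta=p/q+o(1)\in(0,2)$.

Now (a) follows from $\alpha\,\mathrm{dist}(W,\mathcal M^t)\le4b_t$. Part (b) follows from

$$\|E^+\|_F^2=\|E\|_F^2-(2\theta-\theta^2+o(1))\|E\|_2^2 .$$

Part (c) follows from $E^+=E(\mathrm{Id}-\theta vv^\top)-\theta Qvv^\top$, since $\|\mathrm{Id}-\theta vv^\top\|_2\le1$. ∎

**PROOF 5.3 [Proof of Theorem 5.1]** Put $\varepsilon_j=n^2\delta^{j/2}$ and $\mu_k=n^2(33/p)^k$. Fix $j_*$ with $\varepsilon_{j_*}\le n^{-A-3}$. When $k=O(\log n)$, $\mu_k$ is at most a fixed power of $n$, and this power does not depend on $T$. We can therefore choose constants in the following order.

Set $K_0=0$. Given $K_j$, choose an integer $\tau_j$ with $\mu_k\delta^{\tau_j}\le\delta\varepsilon_j$ for all $k\le K_j\log n$. Let $c_j$ be a constant bound on $\dim\mathcal U^{\tau_j}$, and set $K_{j+1}=K_j+4c_j/p+1$. Finally, put $K=K_{j_*}$ and choose $T\ge\max_{j<j_*}\tau_j$ with $\mu_k\delta^T\le\delta^2\varepsilon_{j_*}$ for all $k\le K\log n$.

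We have $E^{(0)}=-L^*\in\mathcal M^0$. By induction, Lemma 5.2 applies with $\mu=\mu_k$ as long as $k\le K\log n$ and the error has not yet reached $\varepsilon_{j_*}$. Let $k_j$ be the first iteration with $\|E^{(k)}\|_F\le\varepsilon_j$. We show that $k_j\le K_j\log n$ for $j\le j_*$. This is clear for $j=0$.

Assume it for some $j<j_*$, and let $P$ project onto the orthogonal complement of $\mathcal U^{\tau_j}$. Then $\|PE^{(k_j)}\|_F\le\delta\varepsilon_j$. For $k_j\le k<k_{j+1}$ with $k\le K\log n$, parts (b) and (c) give

$$\|PE^{(k)}\|_F=O(\delta\varepsilon_j\log n)\le\tfrac12\varepsilon_{j+1}\le\tfrac12\|E^{(k)}\|_F .$$

The matrix $(\mathrm{Id}-P)E^{(k)}$ has rank at most $c_j$, so $\|E^{(k)}\|_2^2\ge\|E^{(k)}\|_F^2/(2c_j)$. By (b), each such step multiplies the squared error by at most $1-p/(4c_j)$. Since $\delta\ge1/n$, it follows that $k_{j+1}\le K_{j+1}\log n$.

At iteration $k_{j_*}$ we thus have $\|E\|_F\le\varepsilon:=n^{-A-3}$. The gaps among $0$ and the numbers $M|\xi_e|$ are at least $Mn^{-4-\beta}/2\ge n^{-2}/2$. The absolute outlier residuals differ from these numbers by at most $\varepsilon$. In the notation of Theorem 4.2,

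$$\Delta\ge\frac1{4n^2},\qquad t_N\le2M,\qquad\Gamma\ge\frac{(M/\sigma)^2}{4n^{4+\beta}}\ge\frac{n^\beta}4 .$$

Its hypotheses hold for large $n$, uniformly in $M\ge n^{2+\beta}\sigma$. For every later $k$,

$$\|L^{(k)}-L^*\|_{O^c}\le(1+8\sqrt n)\,n^{-A-3}+ne^{-n^\beta/80}\le n^{-A}.$$

By Theorem 4.1, the limit exists and interpolates, and it inherits this bound. ∎

## 6 Conclusion

With the Welsch loss, RoMu1 postpones outliers but eventually fits them all. When their magnitudes are separated, it fits them one at a time and almost without changing any other entry. Among admissible losses, rapid decay of the influence function is exactly what keeps the disturbance sublinear along the run.

These results describe the algorithm in exact arithmetic, and the absorption is slow. Already for a $1\times1$ matrix, an outlier of size $t$ takes at least of order $(\sigma/t)^2e^{t^2/\sigma^2}$ steps. Theorem 5.1 also needs much larger outliers than methods that explicitly remove them [3, 4]. What the limit imputes when many outliers have nearly equal magnitudes remains open.
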